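# UNIVERSAL OPTIMALITY OF POPULATION-RELATIVE RLHF: A DUALITY APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how best to align a language model whose responses are valued as a batch, so that both quality and diversity count. Population-relative RLHF scores one response against a sample from the current policy and seeks an equilibrium of that score. We prove that, with a suitably weighted score, this scheme is minimax optimal for every feedback format and every preference model closed under mixing annotators and relabeling responses. Let $C$ bound the density ratio between competing policies and the anchor policy. Self-play on one fixed population-relative reward approaches a loss $v$ with $O(C\log C)$ labels, and any adaptive algorithm that improves on $v$ by a constant needs $\Omega(C^2)$. If each of $N$ reference responses has influence $O(1/N)$ and the model may be slightly misspecified, improvement needs $C^{\Omega(N)}$ labels. We also separate two annotation protocols. For heterogeneous Bradley–Terry annotators with submodular utilities, population-relative feedback secures a constant fraction of the optimal value. Equilibria trained on comparisons between independent sets of size $K$ guarantee only a $\Theta(K^{-1/3})$ fraction.

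## 1 INTRODUCTION

A policy trained on a reward for single responses tends to lose diversity (Kirk et al., 2024). This matters whenever a user draws several responses and benefits from their differences. Anonymous (2027) proposed *population-relative RLHF* as a remedy. An annotator compares two candidates after seeing a reference population, and the policy must be a best response to a population drawn from itself. That work proves convergence to a stationary point of the reward-fitting loss, assuming regularization strong enough to make the equilibrium unique. Its experiments favor the method over *Set RLHF*, in which annotators compare entire sets.

Stationarity of a fitting loss does not tell us how valuable the resulting batches are. Nor does it tell us whether the framework is the right one. An equilibrium only examines one new response at a time, against references sampled independently from the policy. A general algorithm could construct its references adaptively, search for responses that complement each other, and output a correlated batch. One might expect such an algorithm to do better for some notions of diversity.

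We show that it cannot do better in the worst case unless it uses far more labels.

**Main Contributions**

- **Optimality for every preference model.** Each model has an optimal population-relative reward, with a guarantee $v$. All equilibria of this reward meet the guarantee, up to the usual regularization bias. Self-play approaches it with $O(C\log C)$ labels, and no algorithm improves on it with $o(C^2)$ labels (Theorems 1 and 2). We assume no concavity, submodularity, transitivity or uniqueness of equilibrium.

- **Exponential cost of improvement.** In the mean-field regime, a weighted sum of win rates over population sizes is optimal among all algorithms that tolerate misspecification and use $C^{o(N)}$ labels (Theorem 3).

- **Consequences for the method.** For a single Bradley–Terry annotator with a set utility, the only change needed in the reward of Anonymous (2027) is to combine several population sizes (Corollary 1). If batches can be rated, one algorithm is optimal for all models at once (Corollary 2).

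- **Separation from Set RLHF.** With heterogeneous annotators, comparing independent sets loses a factor of order $K^{1/3}$, which a shared reference population avoids (Theorem 4).

Appendix A discusses earlier work.

## 2 FORMULATION

We first recall the equilibrium of population-relative RLHF. We then define the models and algorithms against which we measure it. The prompt is fixed throughout.

### 2.1 Population-Relative RLHF

Let $\mathcal Y$ be a finite response set, $\pi_{\rm KL}$ an anchor policy, and $R(y\mid\boldsymbol z)$ a reward that depends on a tuple $\boldsymbol z$ of reference responses. Write $r(y\mid\pi)$ for its mean when the references are i.i.d. from $\pi$, and put $r(\pi'\mid\pi)=\mathbb E_{y\sim\pi'}r(y\mid\pi)$. For $\tau\ge0$, an *equilibrium* of $r$ is a policy satisfying

$$\pi\in\operatorname*{argmax}_{\pi'}\ \big\{r(\pi'\mid\pi)-\tau\,\mathrm{KL}(\pi'\,\|\,\pi_{\rm KL})\big\}.\tag{1}$$

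One exists by Kakutani's theorem.

### 2.2 General Preference Models

Fix a batch size $K$ and a finite set $\mathcal Q$ of *question formats*. Format $q$ displays responses in $s_q\le s$ slots. An *instance* $I$ consists of a finite set $\mathcal Y$ and functions

$$f:\mathcal Y^K\to[0,1],\qquad \Phi_q:\mathcal Y^{s_q}\to[0,1]\quad(q\in\mathcal Q).$$

Here $f$ is the value of a batch and $\Phi_q$ is the mean label. A question with several possible answers is represented by one format per answer, and our lower bounds are unaffected if at $\eta=0$ (defined below) all of these are revealed together.

We include in $\mathcal Q$ every format obtained by forcing some slots to display the same response. This gives the learner no new questions. It lets us rewrite any query as one whose responses are distinct.

A *model* $\mathcal M$ is a nonempty family of instances, with response sets of all sizes.

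**Assumption 1.** *The model is closed under the following operations, each applied to $f$ and all $\Phi_q$ together.*

- *Mixing: taking a convex combination of instances on the same response set.*
- *Relabeling: replacing each argument $y\in\mathcal Y'$ by $\phi(y)$, for any map $\phi:\mathcal Y'\to\mathcal Y$.*

Assumption 1 is in force throughout. Mixing allows annotator populations to be pooled. Relabeling allows equivalent responses and says that a response's name does not reveal its value. Examples include arbitrary populations of Bradley–Terry or ranking annotators whose utilities are submodular, best-of-batch, or a sum of quality and pairwise distance.

**Learners.** Fix a tolerance $\eta\ge0$ for misspecification. A query $(q,\boldsymbol y)$ returns a label in $[0,1]$ whose mean, given the past, is $\widetilde\Phi_q(\boldsymbol y)$. The fixed functions $\widetilde\Phi_q$ are arbitrary subject to $|\widetilde\Phi_q-\Phi_q|\le\eta$. A learner knows $\mathcal M$, $\mathcal Y$ and $\pi_{\rm KL}$, makes adaptive queries, and outputs a random batch $\hat{\boldsymbol y}\in\mathcal Y^K$.

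Let $V(\pi)=\mathbb E_{\boldsymbol y\sim\pi^{\otimes K}}f(\boldsymbol y)$. For an integer $C\ge1$, let

$$\mathrm{OPT}_C=\max\{V(\pi):\pi\le C\pi_{\rm KL}\}.$$

Fix $\alpha\in[0,1]$. The learner's *loss* is $\alpha\,\mathrm{OPT}_C-\mathbb Ef(\hat{\boldsymbol y})$. For $\alpha=1$ this is regret, and in general a nonpositive loss means approximation ratio $\alpha$. We write $\mathrm{Loss}(n,C)$ for the infimum, over learners making at most $n$ queries, of the worst loss over instances, anchors and label distributions.

## 3 ALGORITHM DEVELOPMENT

We build a reward by placing the candidate in one slot of a question and filling the other slots from the policy. For slot $i$ of format $q$, define

$$r_{q,i}(y\mid\pi)=\mathbb E_{\boldsymbol z\sim\pi^{\otimes s_q}}\,\Phi_q(z_1,\dots,z_{i-1},y,z_{i+1},\dots,z_{s_q}).$$

For real weights $c=(c_{q,i})$, the sum $r_c=\sum c_{q,i}r_{q,i}$ is a population-relative reward with at most $s-1$ references. We write $\tilde r_c$ for the same reward computed from $\widetilde\Phi$.

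An arbitrary utility may reward repetition. We therefore allow an *output pattern* $b\in[K]^K$, with value

$$V_b(\pi)=\mathbb E_{\boldsymbol z\sim\pi^{\otimes K}}f(z_{b_1},\dots,z_{b_K}).$$

For a distribution $\rho$ on patterns, put $V_\rho=\sum_b\rho_bV_b$. Patterns can be ignored whenever $V_b\le V$ for all $b$. This holds for monotone set functions and for average quality plus average pairwise distance, where the output is simply $K$ independent samples.

A *design* is a pair $(c,\rho)$. For a triple $\theta=(I,\pi,\pi^*)$ consisting of an instance in $\mathcal M$ and two policies, define

$$G_b(\theta)=\alpha V(\pi^*)-V_b(\pi),\qquad \Delta_{q,i}(\theta)=r_{q,i}(\pi^*\mid\pi)-r_{q,i}(\pi\mid\pi).$$

Thus $G$ measures how far $\pi$ falls short, while $\Delta$ records how the labels react to one response from $\pi^*$. Misspecification can shift $\Delta$ within the set

$$\mathcal E=\big\{(e_{q,i}-e_{q,0})_{q,i}:\ |e_{q,i}|\le\eta\text{ for }0\le i\le s_q\big\}.$$

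This set is compact, convex and symmetric, and

$$\max_{e\in\mathcal E}c\cdot e=\eta\|c\|_\diamond,\qquad\text{where }\ \|c\|_\diamond=\sum_q\Big(\sum_i|c_{q,i}|+\Big|\sum_ic_{q,i}\Big|\Big).$$

The *gap* of a design and the *value* of the model are

$$\mathrm{Gap}(c,\rho)=\sup_\theta\big\{\rho\cdot G(\theta)-c\cdot\Delta(\theta)\big\}+\eta\|c\|_\diamond,\qquad v=\inf_{c,\rho}\mathrm{Gap}(c,\rho).\tag{2}$$

Neither depends on $C$.

**Lemma 1 (Certificate).** *For every design and every triple,*

$$\alpha V(\pi^*)-V_\rho(\pi)\le\mathrm{Gap}(c,\rho)+\tilde r_c(\pi^*\mid\pi)-\tilde r_c(\pi\mid\pi).$$

The next lemma identifies the only obstacle to a smaller gap. It is a mixture of triples in which $\pi$ falls short, although a single response from $\pi^*$ leaves no detectable trace in the labels.

**Lemma 2 (Duality).** *The infimum in (2) is attained. For every $\epsilon>0$ there is a finitely supported distribution $\mu$ on triples such that*

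$$\mathbb E_\mu\Delta\in\mathcal E\qquad\text{and}\qquad\min_b\mathbb E_\mu G_b\ge v-\epsilon.$$

By Lemma 1, it suffices to have small regret against the policy's own past populations. Algorithm 1 achieves this with the exponential-weights bandit update of Auer et al. (2002). It uses no equilibrium oracle and no hypergradient.

> **Algorithm 1: Population-Relative Self-Play**
>
> **Require:** Design $(c,\rho)$ with $c\ne0$, pool size $m\ge2$, number of labels $T$.
>
> 1. Draw $x_1,\dots,x_m$ i.i.d. from $\pi_{\rm KL}$. Let $p_1$ be uniform on $[m]$, and set $\zeta=\sqrt{2\log m/(mT)}$.
> 2. For $t=1,\dots,T$:
>    - Let $\pi_t=\sum_jp_t(j)\delta_{x_j}$. Draw $j_t\sim p_t$, and draw $(q,i)$ with probability $|c_{q,i}|/\|c\|_1$.
>    - Query format $q$ with $x_{j_t}$ in slot $i$ and independent samples from $\pi_t$ elsewhere. Call the label $\ell_t$.
>    - Set $\xi_t=1-\ell_t$ if $c_{q,i}>0$, and $\xi_t=\ell_t$ otherwise.
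>    - Multiply the weight of $j_t$ by $\exp(-\zeta\xi_t/p_t(j_t))$ and normalize to get $p_{t+1}$.
> 3. Draw $t$ uniformly from $[T]$ and $b\sim\rho$. Output a batch from $\pi_t$ with pattern $b$.

If $c=0$, Lemma 1 shows that the anchor itself has loss at most $\mathrm{Gap}(0,\rho)$, so no labels are needed.

### 3.1 Instantiation to Population-Relative RLHF

In the protocol of Anonymous (2027), $\Phi(y_1,y_2;Z)$ is the probability that $y_1$ is preferred to $y_2$ given the references $Z$. We use one format for each population size $k=0,\dots,N$, with the candidates in slots 1 and 2. Then $r_{k,1}(y\mid\pi)$ is the win rate of $y$ against $\pi$ given $k$ references, and $r_{k,2}=1-r_{k,1}$.

A *win-rate design* has $c_{k,1}=-c_{k,2}=c_k/2$ and no other nonzero weights. It satisfies

$$r_c=\sum_{k=0}^Nc_k\big(r_{k,1}-\tfrac12\big),\qquad\|c\|_\diamond=\|c\|_1=\sum_k|c_k|.\tag{3}$$

We write $v_{\rm win}\ge v$ for the infimum of the gap over these designs.

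## 4 FINITE-TIME ANALYSIS

We start with the guarantee and its converse.

**Theorem 1.** *Let $(c,\rho)$ be any design.*

*(a) For every $\tau\ge0$, every equilibrium $\pi$ of $\tilde r_c$ satisfies*

$$\alpha\,\mathrm{OPT}_C-V_\rho(\pi)\le\mathrm{Gap}(c,\rho)+\tau\log C.$$

*(b) The loss of Algorithm 1 is at most*

$$\mathrm{Gap}(c,\rho)+\|c\|_1\sqrt{\frac{2m\log m}{T}}+\frac{K^2C}{m}.$$

**Theorem 2.** *For all $n$ and $C$,*

$$\mathrm{Loss}(n,C)\ge v-\binom s2\frac n{C^2}-\frac KC.$$

*Also, $\mathrm{Loss}(n,C)\ge v_0-(sn+K)/C$, where $v_0=\min_\rho\mathrm{Gap}(0,\rho)$ is attainable without labels. Both bounds hold even for noiseless labels.*

Take an optimal design and $m=\lceil2K^2C/\epsilon\rceil$. Theorem 1 then gives loss $v+\epsilon$ with $\lceil8\|c\|_1^2\epsilon^{-2}m\log m\rceil$ labels. Together the two theorems show that, for every model,

$$\boxed{\ \lim_{C\to\infty}\mathrm{Loss}(n,C)=v\qquad\text{whenever}\qquad C\log C\ll n\ll C^2.\ }$$

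For $n\ll C$ the limit is $v_0$. So the minimax loss has two plateaus below $C^2$, and population-relative self-play reaches the second within a logarithmic factor of the earliest possible point.

The exponent 2 cannot be raised in general. Take $K=s=2$, $\alpha=1$, $\eta=0$, and all instances with $\Phi=f$. Let $f$ indicate pairs of distinct members of a large set $H$. If $\pi^*$ is uniform on $H$ and $\pi$ avoids $H$, then $\Delta=0$ and $G_b=1-1/|H|$. Hence $v=1$. Yet $\widetilde O(C^2)$ labels give any fixed positive loss, by rating all pairs in a pool (Lemma 3).

This example relies on a strong interaction between two responses. In the mean-field regime such interactions are weak, and the lower bound becomes exponential.

**Assumption 2.** *The formats are those of Section 3.1. In every instance, $\Phi$ depends on the references only through the set $Z$, and*

$$\Phi(y_1,y_2;Z)+\Phi(y_2,y_1;Z)=1,\qquad|\Phi(y_1,y_2;Z\cup\{z\})-\Phi(y_1,y_2;Z)|\le L/N\quad\text{for }|Z|<N.$$

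This is a finite-population analogue of a Lipschitz mean-field reward. It holds, for example, for Bradley–Terry annotators with rewards $u(y)+N^{-1}\sum_{z\in Z}d(y,z)$, where $d$ is bounded.

**Theorem 3.** *Suppose Assumption 2 holds and $\eta>0$. Algorithm 1 with a win-rate design has loss at most $v_{\rm win}+\epsilon$ using $\widetilde O(K^2C\eta^{-2}\epsilon^{-3})$ labels. For every integer $J\ge1$,*

$$\mathrm{Loss}(n,C)\ge v_{\rm win}-\frac{2L(J+1)}{\eta N}-n\binom NJC^{-J}-\frac KC.$$

To read this bound, fix $L,\eta,\epsilon$, let $N$ be large, and take $J=\lfloor\epsilon\eta N/(6L)\rfloor-1$ and $C\ge3K/\epsilon$. Loss $v_{\rm win}-\epsilon$ then requires at least $\frac\epsilon3\big(JC/(eN)\big)^J$ labels, which is $C^{\Omega(N)}$ for large $C$.

We next specialize to a single annotator. Write $\sigma$ for the logistic function and fix $\beta>0$.

**Corollary 1.** *Let $\mathcal F$ be a family of set functions $F:2^{\mathcal Y}\to[0,1]$, closed under mixing and relabeling. Suppose a batch is valued by $F$, and labels follow*

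$$\mathbb P(y_1\succ y_2\mid Z)=\sigma\big(\beta[R(y_1\mid Z)-R(y_2\mid Z)]\big),\qquad R(y\mid Z)=F(Z\cup\{y\})-F(Z),$$

*for $|Z|\le N$. There are a number $v$, a pattern distribution $\rho$ and real weights $c_0,\dots,c_N$ such that every equilibrium of the reward*

$$\sum_{k=0}^Nc_k\,R(y\mid\{z_1,\dots,z_k\})$$

*has loss at most $v+\tau\log C$. For fixed $\epsilon>0$, loss $v+\epsilon$ takes $O(C\log C)$ labels, while loss $v-\epsilon$ takes $\Omega(C^2)$.*

The optimal weights depend on the model. When batches can be rated, the learner does not need to know them.

**Corollary 2.** *Fix $K$ and $\mathcal Q$, let $\eta=0$, and suppose one format has mean label $f$. There is a single learner using $C\,\mathrm{polylog}(C)$ labels whose worst-case loss is at most $v+o(1)$ as $C\to\infty$, for every model and every $\alpha$.*

**Scope.** These are worst-case results for one prompt. Relabeling excludes classes in which known features of a response predict its reward. For such classes, the lower bounds still apply to optimizers that use a reward model only as a black box. When $\eta=0$, the optimal $\|c\|_1$ is finite, but we give no bound uniform over models. For heterogeneous annotators, the optimal reward is a linear statistic of the labels and need not equal a fitted Bradley–Terry score.

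## 5 COMPARISON WITH SET RLHF

Anonymous (2027) observed that Set RLHF deteriorates as its sets grow, and attributed this to credit assignment. We show that with heterogeneous annotators there is also a loss of information, and we find its order.

An annotator has a utility $U$ on multisets, with $U(\emptyset)=0$. Its marginal gains $U(y\mid Z)=U(Z+y)-U(Z)$ lie in $[0,1]$ and are nonincreasing in $Z$. This covers additive quality, coverage, and their convex combinations. An instance is a finite mixture of annotators, with $f=\mathbb E\,U/K$. Each label comes from a fresh annotator, who prefers $S$ to $S'$ with probability $\sigma(\beta[U(S)-U(S')])$. We take $\eta=0$ and output i.i.d. batches.

Population-relative questions compare $Z+y_1$ with $Z+y_2$, where $|Z|<K$. Set questions compare two batches. The *set reward* of $y$ is the probability that $y$ together with $K-1$ samples from $\pi$ beats $K$ further samples. It is the reward behind the Set RLHF policy gradient when sets are scored by their win rates.

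**Theorem 4.** *Let $K\ge2$ and $\kappa=\frac2\beta\tanh\frac\beta2$. There are constants $a_\beta,A_\beta>0$, depending only on $\beta$, such that the following hold.*

*(a) With population-relative questions, the win-rate design $c_k=\frac4{\beta K}(1-\kappa/K)^{K-1-k}$ has nonpositive gap at*

$$\alpha=1-(1-\kappa/K)^K\ge1-e^{-\kappa}.$$

*(b) At $\tau=0$, every equilibrium of the set reward has approximation ratio at least $a_\beta K^{-1/3}$. On some instance, an equilibrium has ratio at most $A_\beta K^{-1/3}$.*

*(c) Any learner that asks only set questions with $2K$ distinct responses has ratio at most $A_\beta K^{-1/3}+1/C$ on some instance, however many labels it uses.*

For additive $U$, population-relative questions reduce to ordinary comparisons, from which no method can guarantee a ratio above $\kappa$ (Gölz et al., 2025). Part (a) is therefore within a factor $e/(e-1)$ of the best possible at any label budget. The factor tends to 1 as $\beta\to\infty$.

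## REFERENCES

Anonymous. Population-relative RLHF for LLM output diversity: A bi-level optimization approach. Submitted to ICLR, 2027.

arXiv:2612.50790. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

Y. Cai and W. Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.

C.-N. Chou, A. Golovnev, M. Sudan, and S. Velusamy. Approximability of all finite CSPs with linear sketches. *FOCS*, 2021.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 2014.

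P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.

J. Hamid, I. Orney, E. Xu, C. Finn, and D. Sadigh. Polychromic objectives for reinforcement learning. *ICLR*, 2026.

R. Kirk et al. Understanding the effects of RLHF on LLM generalisation and diversity. *ICLR*, 2024.

C. Li et al. SetPO: Set-level policy optimization for diversity-preserving LLM reasoning. arXiv:2602.01062, 2026.

M. Mohri, J. Schneider, and Y. Wu. Distributional alignment games for answer-level fine-tuning. arXiv:2604.27166, 2026.

R. Munos et al. Nash learning from human feedback. *ICML*, 2024.

G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

D. Paccagnan, R. Chandan, and J. Marden. Utility design for distributed resource allocation, Part I. *IEEE Transactions on Automatic Control*, 2020.

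P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 2015.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

# Appendix

## A RELATED WORK

Our results draw on alignment theory and on the study of optimal approximation algorithms.

**Alignment and Output Diversity.** The population-relative protocol, the equilibrium (1) and Set RLHF are due to Anonymous (2027), with Set RLHF building on Hamid et al. (2026). Li et al. (2026) and Mohri et al. (2026) derive population-dependent rewards from given diversity objectives.

The closest optimality results concern particular games. Gölz et al. (2025) prove that Nash learning (Munos et al., 2024) has optimal distortion for heterogeneous Bradley–Terry annotators and a single output. Theorem 4 uses their linearization of the sigmoid and adapts their device of two annotator groups whose labels cancel. Cai & Zheng (2026) prove that a multi-player equilibrium has the optimal best-of-$K$ win rate. Theorems 1–3 establish optimality of equilibrium methods for arbitrary batch utilities and feedback models, and identify label budgets for which it holds.

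**Optimal Approximation Algorithms.** Nemhauser & Wolsey (1978) showed that greedy selection is optimal for monotone submodular maximization with linearly many value queries. Theorems 1 and 2 give a result of this kind for every model satisfying Assumption 1. Hiding a good solution among symmetric copies is the method of Vondrák (2013). A recent preprint (arXiv:2612.50790) matches an oracle lower bound with a linear program for one class of DR-submodular problems.

Lemma 1 is a smoothness-type argument (Roughgarden, 2015). Optimizing a reward for its worst equilibrium appears in Paccagnan et al. (2020), and weighting subsets of different sizes appears in Filmus & Ward (2014). Turning the failure of one algorithm into hardness for all algorithms follows the spirit of Raghavendra (2008) and Chou et al. (2021), who treat constraint satisfaction in other computational models. We know of no earlier theorem of this generality for preference or value queries.

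## B SUPPORTING RESULTS

The first result reduces the response set to a pool. The second turns a distribution on triples into a hard instance. They are proved in Appendices F and G.

**Lemma 3.** *Let $\pi^*\le C\pi_{\rm KL}$, and draw $m$ responses i.i.d. from $\pi_{\rm KL}$. There is a random policy $\hat\pi^*$ supported on them such that $\mathbb EV(\hat\pi^*)\ge V(\pi^*)-K^2C/m$.*

Let $\mu$ be a finitely supported distribution on triples, and let $B$ be a positive integer. For a *hidden set* $H\subseteq[BC]$ of size $B$, define an instance $I_H=(f_H,\Phi_H)$ on $[BC]$ as follows.

1. Draw $(I,\pi,\pi^*)\sim\mu$.
2. Independently for each $y$, draw $\phi(y)\sim\pi^*$ if $y\in H$, and $\phi(y)\sim\pi$ otherwise.
3. Relabel $I$ by $\phi$, and average over all these draws.

The average is finite, so $I_H\in\mathcal M$.

**Proposition 1.** *Let $\Psi$ assign a number in $[0,1]$ to each query, independently of $H$. Suppose each fixed query satisfies $|\Psi-\Phi_H|\le\eta$ with probability at least $1-p$ over a uniform $H$. Then, even for noiseless labels,*

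$$\mathrm{Loss}(n,C)\ge\min_b\mathbb E_\mu G_b-np-\frac KC-\frac{K^2}B.$$

We also use the fact that any $j$ distinct responses all lie in a uniform $H$ with probability at most $C^{-j}$.

## C PROOF OF THEOREMS 1–3

### C.1 Proof of Theorem 1

Let $\pi^*$ attain $\mathrm{OPT}_C$.

**Part (a).** By (1),

$$\tilde r_c(\pi^*\mid\pi)-\tilde r_c(\pi\mid\pi)\le\tau\,\mathrm{KL}(\pi^*\|\pi_{\rm KL})\le\tau\log C.$$

Lemma 1 gives the claim.

**Part (b).** Condition on the pool, and put $\hat L_t(j)=\xi_t\mathbf 1\{j=j_t\}/p_t(j)$. Given the past, its mean is

$$\frac1{\|c\|_1}\Big(\sum_{q,i}\max(c_{q,i},0)-\tilde r_c(x_j\mid\pi_t)\Big).$$

Moreover, $\mathbb E\sum_jp_t(j)\hat L_t(j)^2\le m$. Apply $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the total weight in each round. This gives the usual exponential-weights inequality: for every $j$,

$$\sum_t\big(\langle p_t,\hat L_t\rangle-\hat L_t(j)\big)\le\frac{\log m}\zeta+\frac\zeta2\sum_t\sum_{j'}p_t(j')\hat L_t(j')^2.$$

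Taking expectations and substituting $\zeta$,

$$\frac1T\,\mathbb E\sum_t\big[\tilde r_c(x_j\mid\pi_t)-\tilde r_c(\pi_t\mid\pi_t)\big]\le\|c\|_1\sqrt{\frac{2m\log m}T}.$$

The policy $\hat\pi^*$ of Lemma 3 is chosen before the first round, so the same bound holds with $\hat\pi^*$ in place of $x_j$. Apply Lemma 1 to each $(I,\pi_t,\hat\pi^*)$, average over $t$ and the pool, and use Lemma 3. ∎

### C.2 Proof of Theorem 2

Take $\mu$ from Lemma 2. Since $\mathcal E$ is symmetric, we can write $\mathbb E_\mu\Delta_{q,i}=e_{q,0}-e_{q,i}$, with all $|e_{q,i}|\le\eta$. Put $\bar\Phi_q=\mathbb E_\mu r_{q,i}(\pi\mid\pi)$, which does not depend on $i$.

Rewrite each query, in a fixed way, as a query $(q,\boldsymbol y)$ with distinct responses. Let $\Psi$ be $\bar\Phi_q+e_{q,0}$, clipped to $[0,1]$. There are two cases in which $\Psi$ is within $\eta$ of $\Phi_H$.

- If $\boldsymbol y$ contains no hidden response, then $\Phi_H=\bar\Phi_q$.
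- If its only hidden response is in slot $i$, then $\Phi_H=\mathbb E_\mu r_{q,i}(\pi^*\mid\pi)=\bar\Phi_q+e_{q,0}-e_{q,i}$.

A query contains two or more hidden responses with probability at most $\binom s2C^{-2}$. Apply Proposition 1, and let $B\to\infty$ and $\epsilon\to0$.

For the second bound, the minimax theorem on the closed convex hull of the vectors $G(\theta)$ gives a finitely supported $\mu$ with $\min_b\mathbb E_\mu G_b\ge v_0-\epsilon$. The answer $\Psi=\bar\Phi_q$ is exact unless the query meets $H$. Proposition 1 therefore applies with $p=s/C$. ∎

### C.3 Proof of Theorem 3

By (3), restricting to win-rate designs replaces $\Delta$ by $(\Delta_{k,1})_{k=0}^N$ and $\mathcal E$ by $[-\eta,\eta]^{N+1}$. The proof of Lemma 2 applies unchanged. Thus $v_{\rm win}$ is attained, and there is a $\mu_0$ with

$$|\mathbb E_{\mu_0}\Delta_{k,1}|\le\eta\ \text{ for all }k,\qquad\min_b\mathbb E_{\mu_0}G_b\ge v_{\rm win}-\epsilon.$$

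**Upper bound.** Taking $c=0$ shows $v_{\rm win}\le1$. Taking $\pi^*=\pi$ in (2) shows $\mathrm{Gap}(c,\rho)\ge-1+\eta\|c\|_1$. An optimal win-rate design therefore has $\|c\|_1\le2/\eta$, and Theorem 1(b) gives the label bound.

**Lower bound.** Put $\delta=L(J+1)/(\eta N)$. Every loss is at least $-1$, so we may assume $\delta<1$. Let $\mu$ give weight $1-\delta$ to $\mu_0$ and weight $\delta$ to a triple with $\pi^*=\pi$. Then

$$|\mathbb E_\mu\Delta_{k,1}|\le(1-\delta)\eta,\qquad\min_b\mathbb E_\mu G_b\ge v_{\rm win}-\epsilon-2\delta.$$

Consider a query $(y_1,y_2;Z)$ with $|Z\cap H|<J$, and let $Z'=Z\setminus(H\cup\{y_1,y_2\})$. At most $J+1$ references were removed. Assumption 2 gives

$$|\Phi_H(y_1,y_2;Z)-\Phi_H(y_1,y_2;Z')|\le\delta\eta.$$

We evaluate $\Phi_H(y_1,y_2;Z')$ in three cases.

- If $y_1=y_2$, it equals $1/2$ by antisymmetry.
- If the candidates are distinct and both or neither are hidden, then $\phi(y_1)$ and $\phi(y_2)$ are exchangeable given the triple and $\phi(Z')$. It again equals $1/2$.
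- If exactly one candidate is hidden, it equals $1/2\pm\mathbb E_\mu\Delta_{|Z'|,1}$.

In each case $|\Phi_H(y_1,y_2;Z)-1/2|\le\eta$. Proposition 1 applies with $\Psi=1/2$ and $p=\binom NJC^{-J}$. Let $B\to\infty$ and $\epsilon\to0$. ∎

## D PROOF OF COROLLARIES

### D.1 Proof of Corollary 1

Consider the model with $\eta=0$ and

$$\Phi(y_1,y_2;Z)=\tfrac12\big[1+F(Z\cup\{y_1\})-F(Z\cup\{y_2\})\big].$$

It satisfies Assumption 1, because $\Phi$ is affine in $F$. Let $v$ be its value.

Every $r_{q,i}(y\mid\pi)$, including those with identified slots, is a linear combination of terms independent of $y$ and terms $\mathbb EF(\{y,z_1,\dots,z_k\})$ with $k\le N$. The coefficients depend only on $(q,i)$. The optimal reward therefore has the stated form, up to a term independent of $y$. Such a term does not affect (1), so Theorem 1(a) applies.

Exact values of $\Phi$ can simulate Bradley–Terry labels. Theorem 2 therefore gives the lower bound.

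For the upper bound, repeat a query $M$ times and clip the empirical frequency to $[\sigma(-\beta),\sigma(\beta)]$. Then apply the Lipschitz map $p\mapsto(1+\sigma^{-1}(p)/\beta)/2$. The result lies in $[0,1]$ and has mean within $\eta'=O_\beta(M^{-1/2})$ of $\Phi$. At tolerance $\eta'$, the optimal design has gap $v+\eta'\|c\|_\diamond$. Choose $M$, independently of $C$, so that the last term is at most $\epsilon/2$, and apply Theorem 1(b). ∎

### D.2 Proof of Corollary 2

Let $\delta=1/\log C$, and fix a $\delta$-net of the $\ell_1$ unit sphere of weight vectors, of size $\mathrm{polylog}(C)$. Run steps 1–2 of Algorithm 1 for each net point, with $m=\lceil K^2C/\delta\rceil$ and $T=\lceil2m\log m/\delta^2\rceil$.

Each run and each pattern $b$ define a batch generator. Rate samples from every generator until the expected maximum estimation error is at most $\delta$, and use the generator with the best estimate. By Hoeffding's inequality this takes $\mathrm{polylog}(C)$ further labels.

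Now fix a model and $\alpha$, and let $(c,\rho)$ be optimal. Some net point $u$ satisfies $\|c'-c\|_1\le\delta\|c\|_1$, where $c'=\|c\|_1u$. Since $|\Delta_{q,i}|\le1$, we have $\mathrm{Gap}(c',\rho)\le v+\delta\|c\|_1$. Algorithm 1 is invariant under positive scaling of its weights, so Theorem 1(b) applies to the run for $u$. If $c=0$, Lemma 1 applies to any run directly.

The best pattern is at least as good as the mixture $\rho$. The selected generator therefore has loss at most $v+(2\|c\|_1+3)\delta$. ∎

## E PROOF OF THEOREM 4

Write $g(x)=\sigma(\beta x)-1/2$. This function is odd, increasing, $\beta/4$-Lipschitz and concave on $[0,\infty)$, with $g(1)=\beta\kappa/4$.

We prove the two guarantees through inequalities that are linear in the annotator distribution. It thus suffices to prove them for one annotator $U$ and arbitrary policies $\pi,\pi^*$. Put

$$O=\mathbb E_{S\sim(\pi^*)^{\otimes K}}U(S)\le K,\qquad W_k=\mathbb E_{Z\sim\pi^{\otimes k}}U(Z).$$

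Monotonicity and diminishing returns give $U(S)\le U(Z)+\sum_{y\in S}U(y\mid Z)$. Hence, for every $Z$,

$$K\,\mathbb E_{y\sim\pi^*}U(y\mid Z)\ge O-U(Z).\tag{4}$$

### E.1 Population-Relative Questions

For $u,u'\in[0,1]$ we have $g(u-u')\ge\frac\beta4(\kappa u-u')$ (Gölz et al., 2025). This follows from concavity when $u\ge u'$ and from the Lipschitz bound otherwise. Put $\gamma=1-\kappa/K$. By (4),

$$\frac4\beta\Delta_{k,1}\ge\frac\kappa K(O-W_k)-(W_{k+1}-W_k)=(O-W_{k+1})-\gamma(O-W_k).$$

Multiply by $\gamma^{K-1-k}/K$ and sum over $0\le k<K$. The sum telescopes to

$$c\cdot\Delta\ge\frac{(1-\gamma^K)O-W_K}K.$$

This proves part (a).

### E.2 Guarantee for the Set Reward

Draw $Z,Z'\sim\pi^{\otimes(K-1)}$, $z'\sim\pi$ and $y\sim\pi^*$ independently. Put

$$W=W_K,\qquad X=U(Z)-U(Z'+z'),\qquad u=U(y\mid Z).$$

The advantage of $\pi^*$ under the set reward is $\Delta=\mathbb Eg(X+u)$. Define $P=\mathbb E[g(X+u)-g(X)]\ge0$.

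The variable $U(Z)-U(Z')$ is symmetric, and diminishing returns give $\mathbb EU(z'\mid Z')\le W/K$. Hence $\mathbb Eg(X)\ge-\beta W/(4K)$, and

$$KP\le K\Delta+\beta W/4.\tag{5}$$

We claim that

$$O\le8K^{1/3}W+\frac{24K^{1/3}}{g'(2)}\,KP.\tag{6}$$

We may assume $O>8K^{1/3}W$, which implies $W\le K^{2/3}/8$. Let $Y=U(Z)$. The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) gives

$$\operatorname{Var}Y\le\mathbb E\sum_iU(z_i\mid Z-z_i)^2\le\mathbb E\sum_iU(z_i\mid Z-z_i)\le\mathbb EY\le W.$$

Markov's inequality gives $\mathbb P(Y>O/2)\le1/4$, and Chebyshev's inequality gives $\mathbb P(|Y-\mathbb EY|\ge K^{1/3})\le1/8$. So with probability at least $1/2$, $Y$ lies in a fixed subinterval of $[0,O/2]$ of length at most $2K^{1/3}$.

Split this interval into at most $3K^{1/3}$ pieces of length at most 1. By Cauchy–Schwarz, $U(Z)$ and $U(Z')$ fall in the same piece with probability at least $1/(12K^{1/3})$. On that event $U(Z)\le O/2$, and both $X$ and $X+u$ lie in $[-2,2]$, so that $g(X+u)-g(X)\ge g'(2)u$. Since $y$ is independent of $(Z,Z')$, inequality (4) yields

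$$KP\ge\frac{g'(2)\,O}{24K^{1/3}}.$$

This proves (6). Combining (5) and (6), and setting $a_\beta=(8+6\beta/g'(2))^{-1}$, we obtain

$$a_\beta K^{-1/3}\frac OK-\frac WK\le\frac{24a_\beta}{g'(2)}\Delta.$$

Now average over annotators. At an unregularized equilibrium the averaged advantage is nonpositive, which proves the guarantee in part (b).

### E.3 Hard Instance for Set Questions

Let $\mathcal Y=[C]$, with a uniform anchor and one hidden response $h$. Put $p=K^{-1/3}/2$. All utilities are additive, and there are two groups of annotators, in proportion $1:\lambda$.

- The first group values $h$ at 1 and every other response at an independent Bernoulli$(p)$ value.
- The second group values $h$ at 0 and every other response at 1.

Each other response has $p+\lambda$ times the mean utility of $h$.

Consider a set question with distinct responses. If $h$ is absent, the label is a fair coin by symmetry. If $h$ is in the first set, the mean label is

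$$\frac12+\frac{a-\lambda g(1)}{1+\lambda},\qquad a=\mathbb Eg(1-\chi+D).\tag{7}$$

Here $D$ is the difference of two independent Binomial$(K-1,p)$ variables, and $\chi$ is an independent Bernoulli$(p)$ variable. If $h$ is in the second set, the deviation from $1/2$ changes sign.

We have $\mathbb Eg(D)=0$ and $\sum_{d\in\mathbb Z}[g(d+1)-g(d)]=1$. Therefore

$$0\le a\le\mathbb E[g(D+1)-g(D)]\le\max_d\mathbb P(D=d).$$

Fourier inversion and the bound $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$ give

$$\max_d\mathbb P(D=d)\le\frac1{2\pi}\int_{-\pi}^{\pi}\big[1-2p(1-p)(1-\cos t)\big]^{K-1}dt\le\frac1{\sqrt{(K-1)p(1-p)}}<3K^{-1/3}.$$

Set $A_\beta=4/g(1)$. Then $p+\lambda\le A_\beta K^{-1/3}$ whenever $\lambda\le3K^{-1/3}/g(1)$.

For part (c), take $\lambda=a/g(1)$. By (7), every permitted label is a fair coin, so the output is independent of a uniformly chosen $h$. Its expected value is at most $(p+\lambda+1/C)\,\mathrm{OPT}_C$.

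For the rest of part (b), take $\lambda=3K^{-1/3}/g(1)$, and let $\pi$ be uniform on $[C]\setminus\{h\}$. By symmetry, every response in its support has set reward $1/2$. As $C\to\infty$, the probability of a repeated response vanishes, so the set reward of $h$ tends to (7), which is below $1/2$. For large $C$, the policy $\pi$ is therefore an equilibrium with ratio at most $p+\lambda$. ∎

## F PROOF OF PROPOSITION 1

Use the uniform anchor on $[BC]$. On instance $I_H$, answer a query with $\Psi$ when $|\Psi-\Phi_H|\le\eta$, and with $\Phi_H$ otherwise. These are valid noiseless labels.

The uniform policy on $H$ has density ratio $C$. Its $K$ samples are distinct except with probability at most $K^2/B$, and a batch of distinct hidden responses has value $\mathbb E_\mu V(\pi^*)$. Thus

$$\mathrm{OPT}_C\ge\mathbb E_\mu V(\pi^*)-K^2/B.$$

Fix the learner's randomness and run it against $\Psi$. This determines at most $n$ queries and a batch $\boldsymbol y$, none of which depends on $H$. Choose a pattern $b$ such that $b_k=b_l$ exactly when $y_k=y_l$.

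With probability at least $1-np-K/C$ over $H$, all these queries receive the answer $\Psi$ on $I_H$, and $\boldsymbol y$ avoids $H$. On this event the learner outputs $\boldsymbol y$ on $I_H$, and $f_H(\boldsymbol y)=\mathbb E_\mu V_b(\pi)$. Off this event its value is at most 1. Its loss, averaged over $H$, is therefore at least

$$\mathbb E_\mu G_b-np-\frac KC-\frac{K^2}B.$$

Bound the first term by its minimum over $b$, average over the learner's randomness, and select the worst $H$. ∎

## G PROOF OF LEMMAS

### G.1 Proof of Lemma 1

Let $e_{q,i}=(\tilde r_{q,i}-r_{q,i})(\pi^*\mid\pi)$ and $e_{q,0}=(\tilde r_{q,i}-r_{q,i})(\pi\mid\pi)$. The latter does not depend on $i$, and all these numbers lie in $[-\eta,\eta]$. The vector $\widetilde\Delta$ computed from $\widetilde\Phi$ thus satisfies $\widetilde\Delta-\Delta\in\mathcal E$. Hence $c\cdot\Delta\le c\cdot\widetilde\Delta+\eta\|c\|_\diamond$, and the claim follows from (2). ∎

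### G.2 Proof of Lemma 2

Let $\mathcal H$ be the convex hull of the vectors $(G(\theta),\Delta(\theta))$, taken over triples in which $\pi$ has full support. It is bounded and finite-dimensional. By continuity in $\pi$, its closure $\overline{\mathcal H}$ contains the vectors of all triples. Define

$$\psi(x)=\sup\Big\{\min_bG_b:\ (G,\Delta)\in\mathcal H,\ \Delta-x\in\mathcal E\Big\}.$$

This function is finite and concave on the convex set $\mathcal D=\{\Delta-e:(G,\Delta)\in\mathcal H,\ e\in\mathcal E\}$.

**The origin is in the relative interior of $\mathcal D$.** If $\pi$ has full support, then $\pi^-=\pi-t(\pi^*-\pi)$ is a policy for all small $t\ge0$. Since $\Delta$ is linear in $\pi^*-\pi$,

$$\Delta(I,\pi,\pi^-)=-t\,\Delta(I,\pi,\pi^*).$$

A common $t$ works for any finite convex combination of triples, and $-t\mathcal E\subseteq\mathcal E$ for $0\le t\le1$. So for each $x\in\mathcal D$, we have $-tx\in\mathcal D$ for all small $t\ge0$. Every segment in $\mathcal D$ ending at the origin thus extends past it. This characterizes the relative interior (Rockafellar, 1970, Theorem 6.4).

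**A design attains $\psi(0)$.** A finite concave function has a supergradient at each relative interior point of its domain (Rockafellar, 1970, Theorem 23.4). Choose $c$ with $\psi(x)\le\psi(0)+c\cdot x$ on $\mathcal D$. For $(G,\Delta)\in\mathcal H$ and $e\in\mathcal E$,

$$\min_bG_b\le\psi(\Delta-e)\le\psi(0)+c\cdot\Delta-c\cdot e.$$

Maximizing $c\cdot e$ and passing to the closure gives

$$\max_{(G,\Delta)\in\overline{\mathcal H}}\ \min_\rho\ \{\rho\cdot G-c\cdot\Delta\}+\eta\|c\|_\diamond\le\psi(0).$$

Both domains are compact and convex, and the objective is affine in each variable. By the minimax theorem, some $\rho$ satisfies $\mathrm{Gap}(c,\rho)\le\psi(0)$.

**No design does better.** For any design $(c',\rho')$ and any $(G,\Delta)\in\mathcal H$ with $\Delta\in\mathcal E$,

$$\mathrm{Gap}(c',\rho')\ge\rho'\cdot G-c'\cdot\Delta+\eta\|c'\|_\diamond\ge\min_bG_b.$$

Therefore $v=\psi(0)$, and the infimum is attained. Every point of $\mathcal H$ is the mean of a finitely supported distribution on triples, so the definition of $\psi(0)$ supplies $\mu$. ∎

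### G.3 Proof of Lemma 3

Accept each sampled response $x$ independently with probability $\pi^*(x)/(C\pi_{\rm KL}(x))$. The number $A$ of accepted samples is Binomial$(m,1/C)$. Given $A$, the accepted samples are i.i.d. from $\pi^*$. Let $\hat\pi^*$ be their empirical distribution, or any policy on the pool if $A=0$.

For $A\ge1$, a batch from $\hat\pi^*$ repeats an index with probability at most $\binom K2/A\le K^2/(A+1)$. When it does not, it is distributed as $(\pi^*)^{\otimes K}$. Hence

$$\mathbb E[V(\hat\pi^*)\mid A]\ge V(\pi^*)-\frac{K^2}{A+1},$$

and this also holds trivially for $A=0$. Finally, $\mathbb E[1/(A+1)]\le C/(m+1)$. ∎
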